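# Regression with Stochastically Bounded Vector Noises: the Exact Dimension-Free Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The RSBN estimate of Huo and Ni is designed for scalar noises that exceed $\delta$ in size with probability at most $\alpha$. Its worst asymptotic variance is $1/I(f_0)$, for an explicit density $f_0$. We determine how far this constant extends to vector responses. The noises are i.i.d., symmetric under $\varepsilon\mapsto-\varepsilon$, and stochastically bounded in Euclidean norm. The number of regressors is fixed, the leverages vanish, and the loss is truncated squared error. When the number of responses tends to infinity, at any speed, the global asymptotic minimax risk per regressor is exactly
$$\max\{1/I(f_0),\ \delta^2/(1-\alpha)\}.$$
The scalar constant is the minimax risk in every dimension if and only if $\alpha\ge\alpha_*\approx0.414$. At this level the least informative laws switch from having no dominant direction to having only one. For two responses the exact threshold is $\alpha_2\approx0.298$. With two or more responses, no M-estimate with a bounded Lipschitz radial score attains the scalar constant. The main tool is a sharp inequality for the trace of the inverse Fisher information matrix.

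*Key words:* Multivariate Regression, Asymptotic Minimax Estimate, Fisher Information, Least Informative Distribution

## 1 Introduction

We study a regression with $q$ responses, in which the only quantitative information on the noise vector is $\mathrm{Prob}\{|\varepsilon|>\delta\}\le\alpha$. For $q=1$, Huo and Ni derived a least informative density $f_0$ and the corresponding M-estimate, which they named *regression with stochastically bounded noises* (RSBN); see also Ni and Huo (2009). We ask for the best guarantee when $q$ is arbitrary.

A natural guess is that the worst noise is a spherical version of $f_0$, because the constraint is rotation invariant. This guess is wrong. If $\alpha\ge\alpha_*\approx0.414$, a worst noise in every dimension is $f_0$ placed on a line. All the responses can then be fitted for the total minimax price of one. If $\alpha<\alpha_*$ and $q$ is large, a noise spread over many directions is worse, and no estimate keeps the scalar guarantee. We prove that no intermediate configuration is worse than both of these.

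The difficulty is that the risk is the trace of the *inverse* information matrix. Maximizing it is not a convex problem. A variational equation, such as the one that yields $f_0$, therefore does not identify the global solution. We instead separate the least informative direction from the others, and show that the two parts draw on a common budget.

The resulting inequality has a statistical counterpart that is global in the noise law and uniform in $q$. We also show that convex radial objective functions with linear growth cannot reach it in high dimension. Among them, Huber's function is asymptotically the best.

Section 2 states the results. Section 3 proves the information inequality, and Section 4 derives the minimax risk. Section 5 treats M-estimates. Earlier work and remaining questions are discussed in Section 6, and Section 7 concludes.

## 2 Formulation and Main Theoretical Results

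The model is
$$y_i=X^\top a_i+\varepsilon_i\in\mathbf R^q,\qquad i=1,\dots,n, \tag{2.1}$$
where $X\in\mathbf R^{m\times q}$ is unknown and $A=[a_1,\dots,a_n]^\top$ is a known model matrix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $B$ for the closed unit ball. The constants $\delta>0$ and $0<\alpha<1$ are known, and $\beta=1-\alpha$.

**Condition 2.1 (stochastically bounded vector noises)** *The $\varepsilon_i$ are i.i.d. with a law $F$ that is invariant under $x\mapsto-x$, and $\mathrm{Prob}(|\varepsilon_i|>\delta)\le\alpha$.*

No density or moment is assumed. The word *symmetric* will always refer to this one sign change.

**Condition 2.2 (design)** *The number $m$ is fixed, $A$ has full column rank, and $h_n=\max_i a_i^\top(A^\top A)^{-1}a_i\to0$.*

For $T>0$, define
$$R_{n,q}(T)=\inf_{\hat X}\ \sup_{X,F}\ E\min\{T,\|A(\hat X-X)\|^2\}.$$
The infimum is over all estimates. The supremum is over all $X$ and all $F$ in Condition 2.1. We say that the *asymptotic minimax risk along $(q_n)$* is $c$ if both $\liminf_nR_{n,q_n}(T)$ and $\limsup_nR_{n,q_n}(T)$ tend to $c$ as $T\to\infty$.

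We next recall the scalar solution, with $\delta=1$. For $0<\lambda<\pi/2$, let $\psi_0$ be the odd function with
$$\psi_0(x)=2\lambda\tan(\lambda\min\{x,1\}),\qquad x\ge0.$$
Let $f_0$ be the density with $-f_0'/f_0=\psi_0$. By equations (3.19) and (3.21) of Huo and Ni, its mass on $[-1,1]$ and its Fisher information are
$$b_\lambda=1-\frac{\cos^2\lambda}{1+\lambda\tan\lambda},\qquad J(b_\lambda)=\frac{4\lambda^3\tan\lambda}{1+\lambda\tan\lambda}. \tag{2.2}$$
With $J(0)=0$ and $J(1)=\pi^2$, this defines a continuous increasing function $J$ on $[0,1]$. Unless stated otherwise, $\lambda$ is chosen so that $b_\lambda=\beta$. For general $\delta$, the RSBN constant is $\delta^2/J(\beta)$.

Put
$$K(\beta)=\max\{1/J(\beta),\ 1/\beta\}.$$
Define $\beta_*,\beta_2\in(0,1)$ by $J(\beta_*)=\beta_*$ and $J(\beta_2)=1$. These roots are unique by Lemma 3.1, and
$$\alpha_*=1-\beta_*\approx0.414,\qquad \alpha_2=1-\beta_2\approx0.298.$$
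We have $K(\beta)=1/J(\beta)$ exactly when $\alpha\ge\alpha_*$.

Call a density $f$ on $\mathbf R^q$ *regular* if $\sqrt f$ lies in the Sobolev space $H^1$. Its information matrix $I(f)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top$ is then finite and positive definite. Define
$$V(f)=\operatorname{tr}I(f)^{-1},\qquad t(f)=\frac{\text{largest eigenvalue of }I(f)^{-1}}{V(f)}.$$
Thus $t(f)$ is the share of the variance carried by the least informative direction. Let $V_q(\beta)$ be the supremum of $V(f)$ over symmetric regular densities on $\mathbf R^q$ with $\int_Bf\ge\beta$.

**Theorem 2.3**

*(a) In every dimension, every regular density with $\int_Bf\ge\beta$, symmetric or not, satisfies*
$$\operatorname{tr}I(f)^{-1}\le K(\beta).$$

*(b) The sequence $V_q(\beta)$ is nondecreasing in $q$. It starts at $V_1(\beta)=1/J(\beta)$ and tends to $K(\beta)$.*

*(c) Let $f_k$ be densities as in (a), of arbitrary dimensions, with $V(f_k)\to K(\beta)$. Then $t(f_k)\to1$ if $\alpha>\alpha_*$, and $t(f_k)\to0$ if $\alpha<\alpha_*$.*

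*(d) In the plane, $V_2(\beta)=1/J(\beta)$ if and only if $\alpha\ge\alpha_2$.*

**Theorem 2.4** *Assume Conditions 2.1 and 2.2.*

*(a) For fixed $q$, the asymptotic minimax risk is $m\delta^2V_q(\beta)$.*

*(b) For every $T$, $\ \limsup_n\sup_qR_{n,q}(T)\le m\delta^2K(\beta)$.*

*(c) Along every sequence $q_n\to\infty$, the asymptotic minimax risk is $m\delta^2K(\beta)$. If $\alpha\ge\alpha_*$, it is $m\delta^2/J(\beta)$ along every sequence $q_n\ge1$.*

The last result concerns M-estimates. A *radial score* is a field $\psi(x)=w(|x|)\,x/|x|$, where $w$ is bounded, Lipschitz, not identically zero, and $w(0)=0$. It is the gradient of a convex objective function when $w$ is nondecreasing. For a field $\psi$ with Jacobian $D\psi$, the usual total asymptotic variance is
$$\mathcal V(\psi,F)=\int|M^{-1}\psi|^2dF,\qquad M=\int D\psi\,dF. \tag{2.3}$$
It is taken to be infinite if $M$ is singular. Let $\mathcal V_q(w)$ be its supremum over the absolutely continuous laws in Condition 2.1.

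**Theorem 2.5**

*(a) If $q\ge2$, every radial score has $\mathcal V_q(w)>\delta^2/J(\beta)$. In particular, none attains the minimax constant when $\alpha\ge\alpha_*$.*

*(b) As $q\to\infty$, the infimum of $\mathcal V_q(w)$ over nondecreasing $w$ tends to $\delta^2/\beta^2$, which exceeds $\delta^2K(\beta)$. Huber's score $w(r)=\min\{r,\delta\}$ attains this limit.*

By rescaling, we take $\delta=1$ in all proofs.

## 3 Least Informative Distributions in Every Dimension

The proof of Theorem 2.3 is arranged as follows.

- Scalar information (Section 3.1): we show that $\sqrt J$ is convex.
- Two bounds (Sections 3.2 and 3.3): we treat densities without and with a dominant direction.
- The inequality (Sections 3.4–3.6): we combine the bounds, prove sharpness, and describe the nearly extremal densities.
- The plane (Section 3.7): we locate the threshold for two responses.

Let $\varepsilon$ have a regular density $f$ with $\int_Bf\ge\beta$. After a rotation,
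$$I(f)^{-1}=\operatorname{diag}(v_1,\dots,v_q),\qquad v_1\ge\dots\ge v_q.$$
Then $V=\sum_jv_j$ and $t=v_1/V$. For a bounded Lipschitz function $\psi_j$, integration by parts and the Cauchy–Schwarz inequality give
$$(E\,\partial_j\psi_j)^2\le E\psi_j^2/v_j,\qquad\text{hence}\qquad 1/v_j\ge E[2\partial_j\psi_j-\psi_j^2]. \tag{3.4}$$
A second application of Cauchy–Schwarz shows that, for any index set $H$,
$$\Big(\sum_{j\in H}v_jE\,\partial_j\psi_j\Big)^2\le\Big(\sum_{j\in H}v_j\Big)\sum_{j\in H}E\psi_j^2. \tag{3.5}$$

### 3.1 The Scalar Information Function

For any $\lambda$, the function $2\psi_0'-\psi_0^2$ equals $4\lambda^2$ on $(-1,1)$ and $-4\lambda^2\tan^2\lambda$ outside. By (3.4), a regular scalar density with mass $b$ on $[-1,1]$ has information at least
$$4\lambda^2(b\sec^2\lambda-\tan^2\lambda). \tag{3.6}$$
This equals $J(b)$ when $b=b_\lambda$. The information is therefore at least $J(b)$, the cases $b=0,1$ following by limits.

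Applying (3.6) to the densities $f_0$ with other parameters shows that this line lies below $J$. It touches $J$ at $b_\lambda$, so $J'(b_\lambda)=4\lambda^2\sec^2\lambda$. The tangent to $\sqrt J$ at $b_\lambda$ is consequently $\sigma b-\nu$, where $\sigma>0$ and
$$\sigma^2=\frac{2\lambda}{\sin2\lambda}\sec^2\lambda+\lambda^2\sec^4\lambda,\qquad 
\nu=\frac{4\lambda^2\tan^2\lambda-J(b_\lambda)}{2\sqrt{J(b_\lambda)}}. \tag{3.7}$$
The slope $\sigma$ is strictly increasing in $\lambda$ and tends to $1$ as $\lambda\to0$. Hence $\sqrt J$ is strictly convex, and $J(b)/b^2$ increases strictly from $1$ to $\pi^2$.

We need one particular tangent. At $\lambda=\arctan\sqrt2$ we have $\sigma^2>14.29$ and $\nu^2<3.23$ (Appendix A). For every $b\in[0,1]$,
$$\sigma^2b^2\le(\sqrt{J(b)}+\nu)^2\le(J(b)+3)(1+\nu^2/3).$$
It follows that $J(b)+3\ge6.88\,b^2$. Appendix A also gives $\beta_*>0.584$, so $1/\beta_*<1.72$. We record these facts.

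**Lemma 3.1** *A regular scalar density with mass $b$ on $[-\ell,\ell]$ has information at least $J(b)/\ell^2$. The function $\sqrt J$ is increasing and convex, and $J(b)/b^2$ is strictly increasing and greater than $1$. Moreover,*
$$\tfrac14\,(J(b)+3)\ge1.72\,b^2\quad(0\le b\le1),\qquad 1.72>1/\beta_*. \tag{3.8}$$

### 3.2 No Dominant Direction

Apply (3.5) to all coordinates of the field $\psi(x)=x\min\{1,|x|^{-2}\}$. With $d=\sum_j(v_j/V)E\,\partial_j\psi_j$, it gives
$$E|\psi|^2\ge Vd^2\ge2d-1/V.$$
Therefore
$$\frac1V\ge E\Big[2\sum_j\frac{v_j}V\,\partial_j\psi_j-|\psi|^2\Big].$$
Inside $B$, the integrand is $1+(1-|x|^2)$. Outside $B$, we have $\partial_j\psi_j=|x|^{-2}-2x_j^2|x|^{-4}$, so the integrand is at least $(1-4t)|x|^{-2}$. This proves the next lemma.

**Lemma 3.2** *If $t\le1/4$, then $1/V\ge\beta+E(1-|\varepsilon|^2)_+$.*

### 3.3 One Dominant Direction

Let $q\ge2$ and $\varepsilon'=(\varepsilon_2,\dots,\varepsilon_q)$. Define
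$$S=|\varepsilon'|^2,\qquad p=\mathrm{Prob}(S<1),\qquad u=E\min\{S,1\},\qquad b=\beta/p.$$
Since $\beta\le p\le1$, we have $\beta\le b\le1$ and $u<1$. The remaining directions will be charged to $u$, and the first direction to $1-u$.

For $j\ge2$, take $\psi_j(x)=x_j\min\{1,|x'|^{-1}\}$. Then $\partial_j\psi_j=1$ where $|x'|<1$, and $\partial_j\psi_j\ge0$ elsewhere. Also $\sum_{j\ge2}E\psi_j^2=u$. Inequality (3.5) gives
$$V-v_1\le u/p^2. \tag{3.9}$$

For the first coordinate, we condition on $\varepsilon'$. By Fubini's theorem, the conditional density of $\varepsilon_1$ is almost surely regular, and its information has expectation $1/v_1$. Let $c=\mathrm{Prob}(\varepsilon\in B\mid\varepsilon')$. On $\{S<1\}$, this is the conditional mass of the interval $[-\sqrt{1-S},\sqrt{1-S}]$. Moreover $E[c\mid S<1]\ge b$.

Lemma 3.1, the Cauchy–Schwarz inequality, and Jensen's inequality for $\sqrt J$ give, in this order,
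$$\frac1{v_1}\ \ge\ E\Big[\frac{J(c)}{1-S};\,S<1\Big]\ \ge\ \frac{\big(E[\sqrt{J(c)};\,S<1]\big)^2}{E(1-S)_+}\ \ge\ \frac{p^2J(b)}{1-u}.$$
Thus $v_1J(b)\le(1-u)/p^2$. When this is added to (3.9), the unknown $u$ cancels:
$$v_1J(b)+V-v_1\le1/p^2=b^2/\beta^2.$$
For $q=1$, the outer inequality holds with $b=\beta$ by Lemma 3.1. Dividing by $V$ gives the main estimate.

**Lemma 3.3** *There is a $b\in[\beta,1]$, depending on $f$, such that*
$$\frac1V\ \ge\ \beta^2\,\frac{tJ(b)+1-t}{b^2}. \tag{3.10}$$

### 3.4 The Dimension-Free Bound

Every density falls under at least one of three cases.

(A) *$t\le1/4$.* Lemma 3.2 gives $1/V\ge\beta$.

(B) *$J(b)\le1$.* Since $b\ge\beta$ and $J(b)/b^2$ is increasing, (3.10) gives
$$\frac1V\ge\beta^2\frac{J(b)}{b^2}+(1-t)\,\beta^2\,\frac{1-J(b)}{b^2}\ \ge\ J(\beta). \tag{3.11}$$

(C) *$t>1/4$ and $J(b)>1$.* The right side of (3.10) is increasing in $t$. By (3.8),
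$$1/V\ge1.72\,\beta^2>\beta^2/\beta_*.$$
If $\beta\ge\beta_*$, then $\beta^2/\beta_*\ge\beta$. If $\beta\le\beta_*$, then $\beta^2/\beta_*=\beta^2J(\beta_*)/\beta_*^2\ge J(\beta)$.

In all cases $1/V\ge\min\{J(\beta),\beta\}$. This proves Theorem 2.3(a).

### 3.5 Sharpness

The density $f_0$ and Lemma 3.1 show that $V_1(\beta)=1/J(\beta)$.

Let $\varepsilon$ be admissible for $V_q(\beta)$. Let $W$ be independent of it, with a symmetric regular density supported in $[-1,1]$. Then $(\sqrt{1-s}\,\varepsilon,\sqrt s\,W)$ is admissible in dimension $q+1$, and its value of $V$ is at least $1-s$ times that of $\varepsilon$. Letting $s\to0$ gives $V_{q+1}\ge V_q$.

Next, fix $\beta<\beta'<1$ and $0<s<1$, and let $f$ be the density of
$$\beta'\,N(0,(s/q)\mathrm{Id})+(1-\beta')\,N(0,\mathrm{Id}).$$
By the law of large numbers, $\int_Bf\ge\beta$ for large $q$. Convexity of Fisher information gives $I(f)\preceq(\beta'q/s+1)\mathrm{Id}$. Hence $\lim_qV_q(\beta)\ge s/\beta'$. Let $s\to1$ and $\beta'\to\beta$. Together with part (a), this proves Theorem 2.3(b).

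### 3.6 Nearly Least Informative Densities

Suppose $V(f_k)\to K(\beta)$. We suppress the index $k$.

Let $\beta<\beta_*$. The lower bounds for $1/V$ in (A) and (C) are constants strictly larger than $J(\beta)$, so eventually (B) holds. The first term in (3.11) forces $b\to\beta$. Since $J(\beta)<1$, the second term then forces $t\to1$.

Let $\beta>\beta_*$. The bounds in (B) and (C) are now strictly larger than $\beta$, so eventually (A) holds. Lemma 3.2 gives $E(1-|\varepsilon|^2)_+\to0$. For fixed $\eta\in(0,1)$, the shell $\{1-\eta\le|x|^2\le1\}$ therefore has probability at least $\beta-o(1)$.

Any line meets this shell in length at most $2\sqrt\eta$. A regular scalar density $g$ satisfies $\sup g\le\frac12\int|g'|\le\frac12\sqrt{I(g)}$. Conditioning on $\varepsilon'$ and using Jensen's inequality, we find that the shell has probability at most $\sqrt{\eta/v_1}$. Thus $\limsup v_1\le\eta/\beta^2$ for every $\eta$. Since $V\to1/\beta$, we get $t\to0$. This proves Theorem 2.3(c).

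### 3.7 Two Responses

Let $q=2$, so that $t\ge1/2$. We first show that $1/V\ge J(\beta)$ when $\beta\le\beta_2$. By part (a) and case (B), we may assume that $\beta_*\le\beta\le\beta_2$ and $J(b)>1$.

*Suppose $t\ge0.64$.* The tangent (3.7) at $\beta_2$ has $\sigma\beta_2=1+\nu$, and $\nu>0.58$ by Appendix A. Hence $t>1/(1+\nu)$, and
$$tJ(b)+1-t\ \ge\ \frac{J(b)+\nu}{1+\nu}\ \ge\ \Big(\frac{\sqrt{J(b)}+\nu}{1+\nu}\Big)^2\ \ge\ \frac{b^2}{\beta_2^2}.$$
By (3.10), $1/V\ge\beta^2/\beta_2^2=\beta^2J(\beta_2)/\beta_2^2\ge J(\beta)$.

*Suppose $t<0.64$.* Sum the second inequality in (3.4) over the coordinates of $\psi(x)=2w(|x|)x/|x|$, where
$$w(r)=\begin{cases} r/(1-\kappa r^2), & r\le1,\\ 1+c/r, & r\ge1,\end{cases}\qquad \kappa=1-\frac1{\sqrt2},\quad c=\sqrt2-1.$$
Both branches equal $\sqrt2$ at $r=1$. With $r=|\varepsilon|$, we obtain $\operatorname{tr}I(f)\ge4E[w'+w/r-w^2]$.

For $r<1$, the bracket is $(2-r^2)/(1-\kappa r^2)^2$. This is at least $2$, because $(1-\kappa z)^2$ is convex and agrees with $1-z/2$ at $z=0$ and $z=1$. For $r>1$, the bracket is $-1+c^2(r^{-1}-r^{-2})\ge-1$. Hence $\operatorname{tr}I(f)\ge4(3\beta-1)$, and
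$$1/V=t(1-t)\operatorname{tr}I(f)\ge0.92\,(3\beta-1).$$
This affine function exceeds $J$ at $\beta_*$ and at $\beta_2$, since $\beta_*>0.584$ and $\beta_2>0.7$. By convexity of $J$, it exceeds $J$ between them.

*Conversely, suppose $\beta>\beta_2$*, so that $J(\beta)>1$. By smoothly cutting off a normal density and rescaling, choose a bounded symmetric variable $W$ with a regular density, $EW^2=1$, and information $I_W<J(\beta)$. Let $Z\sim f_0$ be independent of $W$. For small $s>0$, put
$$\varepsilon=\big(\sqrt{1-sW^2}\,Z,\ \sqrt s\,W\big).$$
Then $\varepsilon\in B$ exactly when $|Z|\le1$. The density is regular and even in each coordinate, so its information matrix is diagonal. We have
$$I_{11}=J(\beta)\,E(1-sW^2)^{-1}=J(\beta)\,(1+s+O(s^2)).$$
The score in the second coordinate is the marginal score plus the orthogonal term $\varepsilon_2(1-\varepsilon_2^2)^{-1}(1-Z\psi_0(Z))$. Hence $I_{22}=I_W/s+O(s)$, and
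$$V=\frac1{J(\beta)}+s\Big(\frac1{I_W}-\frac1{J(\beta)}\Big)+O(s^2)>\frac1{J(\beta)}$$
for small $s$. This completes the proof of Theorem 2.3.

## 4 Regression Achieving Global Asymptotic Minimaxity

After reparametrizing $X$, we may assume $A^\top A=\mathrm{Id}$. The loss is then $\|\hat X-X\|^2$. Also $\sum_i|a_i|^2=m$ and $\max_i|a_i|^2=h_n$.

### 4.1 Lower Bound

Fix a density $f$ admissible for $V_k(\beta)$, and take $q=k$. For fixed $X$, the shifts $\theta_i=X^\top a_i$ satisfy $\max_i|\theta_i|\to0$ and $\sum_i|\theta_i|^2=\|X\|^2$. Since $\sqrt f\in H^1$,
$$\sum_i\int\Big(\sqrt{f(x-\theta_i)}-\sqrt{f(x)}+\theta_i^\top\nabla\sqrt f(x)\Big)^2dx\to0.$$
The scores satisfy the Lindeberg condition because $h_n\to0$. By Le Cam's standard expansion, the model with $f$ known is locally asymptotically normal in $X$, with information $\mathcal I=\mathrm{Id}_m\otimes I(f)$.

We use the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that, in such a model, the lower limit of the maximal risk of any sequence of estimates is at least $E\,\ell(N(0,\mathcal I^{-1}))$. Here $\ell$ is any nonnegative loss with closed, convex and symmetric sublevel sets.

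For $\ell=\min\{T,\|\cdot\|^2\}$, this bound tends to $mV(f)$ as $T\to\infty$. Padding the noise and $X$ with zeros shows that $R_{n,q}\ge R_{n,k}$ for $q\ge k$. We conclude as follows.

**Lemma 4.1** *If $q_n\ge k$ for all large $n$, then $\lim_T\liminf_nR_{n,q_n}(T)\ge mV_k(\beta)$.*

### 4.2 An Initial Estimate

We follow the local strong convexity argument of d'Orsi, Novikov, and Steurer (2021). Let $\rho(x)=|x|^2/2$ for $|x|\le2$, and $\rho(x)=2|x|-2$ otherwise. Let $\tilde X$ be the minimizer of $\sum_i\rho(y_i-\tilde X^\top a_i)$ with the least norm. Put
$$\Gamma=\sum_ia_i\nabla\rho(\varepsilon_i)^\top,\qquad Q=\sum_i\mathbf 1\{|\varepsilon_i|\le1\}\,a_ia_i^\top.$$
By symmetry of the noise, $E\|\Gamma\|^2\le4m$. Also $EQ\succeq\beta\,\mathrm{Id}$ and $E\|Q-EQ\|^2\le mh_n$.

Let $\|\Delta\|=r$, where $r^2h_n\le1$. If $|\varepsilon_i|\le1$, then $\varepsilon_i-\Delta^\top a_i$ stays in the quadratic region of $\rho$. Using convexity for the other terms, we get
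$$\sum_i[\rho(\varepsilon_i-\Delta^\top a_i)-\rho(\varepsilon_i)]\ge-r\|\Gamma\|+\tfrac12\operatorname{tr}(\Delta^\top Q\Delta).$$
This is positive for all such $\Delta$ if $Q\succeq\frac\beta2\mathrm{Id}$ and $\|\Gamma\|<\beta r/4$. In that event every minimizer is within distance $r$ of $X$. Chebyshev's inequality gives the next lemma.

**Lemma 4.2** *If $r^2h_n\le1$, then for all $q$, $X$ and $F$,*
$$\mathrm{Prob}(\|\tilde X-X\|>r)\le\frac{64m}{\beta^2r^2}+\frac{4mh_n}{\beta^2}.$$

### 4.3 A Score that Depends Continuously on the Noise Law

Fix $q$ and $\eta>0$. Let $\mathcal S$ be the set of measures on $\mathbf R^q$ of mass at most one. It is compact and metrizable in the vague topology. Let $\mathcal M$ consist of its symmetric members with $F(B)\ge\beta$. Since $B$ is compact, $\mathcal M$ is closed.

Fix $F\in\mathcal M$. Let $g$ be a symmetric density supported in $sB$, with $\sqrt g$ smooth, and put $f=F*g$. The matrix $I(f)$ is finite and positive definite, although $f$ may have mass less than one.

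Complete $f$ to a probability density by adding a multiple of the $N(0,L^2\mathrm{Id})$ density. The result has mass at least $\beta$ on $(1+s)B$, and information at most $I(f)+L^{-2}\mathrm{Id}$. Rescaling and letting $L\to\infty$, we get
$$\operatorname{tr}I(f)^{-1}\le(1+s)^2V_q(\beta).$$

The odd field $-I(f)^{-1}\nabla f/f$ has squared $L^2(f)$ norm $\operatorname{tr}I(f)^{-1}$. Approximate it in $L^2(f)$ by odd, smooth, compactly supported fields $\phi$. Then
$$\int(D\phi)f=-\int\phi\,\nabla f^\top\to\mathrm{Id}.$$
Choose $s$ small, and multiply $\phi$ by a matrix close to the identity. We can then arrange that $\int(D\phi)f=\mathrm{Id}$ and $\int|\phi|^2f<V_q(\beta)+\eta$. By Jensen's inequality, the field $\psi=\phi*g$ satisfies
$$\int D\psi\,dF=\mathrm{Id},\qquad \mathcal V(\psi,F)<V_q(\beta)+\eta.$$

Since $\psi$ is smooth and compactly supported, the set of $F'\in\mathcal S$ with $\mathcal V(\psi,F')<V_q(\beta)+\eta$ is open. Finitely many such sets, belonging to fields $\psi^1,\dots,\psi^N$, cover $\mathcal M$. Choose continuous functions $\omega_l\ge0$ on $\mathcal S$, supported in these sets, whose sum is one on $\mathcal M$. Define
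$$M_l(F)=\int D\psi^l\,dF,\qquad C_l(F)=\omega_l(F)M_l(F)^{-1},\qquad \psi_F=\sum_lC_l(F)\psi^l,$$
with $C_l=0$ where $\omega_l=0$. Convexity of the squared norm gives the following lemma.

**Lemma 4.3** *The matrices $C_l$ are uniformly continuous on $\mathcal S$. For every $F\in\mathcal M$,*
$$\sum_lC_l(F)M_l(F)=\mathrm{Id},\qquad \int|\psi_F|^2dF\le V_q(\beta)+\eta.$$

### 4.4 A Fixed Number of Responses

Let $r_i=y_i-\tilde X^\top a_i$ be the residuals, and let $\hat F$ be their empirical distribution. Define the one-step estimate
$$\hat X=\tilde X+\sum_ia_i\,\psi_{\hat F}(r_i)^\top. \tag{4.12}$$
In this subsection, $O_P$ and $o_P$ are uniform in $X$ and $F$.

By Lemma 4.2, $\Delta=\tilde X-X$ is $O_P(1)$, so $\max_i|r_i-\varepsilon_i|=o_P(1)$. Chebyshev's inequality then gives $\int\varphi\,d(\hat F-F)=o_P(1)$ for every smooth compactly supported $\varphi$. Countably many such functions define a metric for the vague topology. Hence $C_l(\hat F)=C_l(F)+o_P(1)$.

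Taylor's formula gives
$$\sum_ia_i\psi^l(r_i)^\top=\sum_ia_i\psi^l(\varepsilon_i)^\top-\sum_ia_ia_i^\top\Delta\,D\psi^l(\varepsilon_i)^\top+O(\sqrt{h_n}\,\|\Delta\|^2).$$
The first sum on the right is centered and is $O_P(1)$. The second is linear in $\Delta$, and its coefficients have variances $O(h_n)$. It therefore equals $\Delta M_l(F)^\top+o_P(1)$.

Multiply on the right by $C_l(\hat F)^\top$, sum over $l$, and use Lemma 4.3. The result is
$$\hat X-X=\sum_ia_i\psi_F(\varepsilon_i)^\top+o_P(1).$$
The sum has mean squared norm $m\int|\psi_F|^2dF$, and the truncated loss is bounded and Lipschitz. We have proved the following.

**Lemma 4.4** *For fixed $q$ and every $T$, the estimate (4.12) satisfies*
$$\limsup_n\ \sup_{X,F}E\min\{T,\|\hat X-X\|^2\}\le m\,(V_q(\beta)+\eta).$$

Since $\eta$ is arbitrary, Lemmas 4.1 and 4.4 prove Theorem 2.4(a).

### 4.5 An Arbitrary Number of Responses

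We reduce to a fixed dimension $k$ by random projections, in the spirit of Johnson and Lindenstrauss (1984). Fix $T$ and $0<\eta<\beta$. Let $G$ be a $q\times k$ matrix of independent $N(0,1/k)$ entries, independent of the data.

We have $E_GGG^\top=\mathrm{Id}$. For every $m\times q$ matrix $H$, the Gaussian moment formulas give
$$E_G\|HG\|^2=\|H\|^2,\qquad E_G\|HG\|^4\le3\|H\|^4. \tag{4.13}$$
For a square-integrable $m\times k$ matrix $U(G)$, we have $\langle H,E_G[UG^\top]\rangle=E_G\langle HG,U\rangle$. By Cauchy–Schwarz,
$$\|E_G[UG^\top]\|^2\le E_G\|U\|^2. \tag{4.14}$$

The projected responses $G^\top y_i$ follow model (2.1) with coefficient matrix $XG$. Call $G$ *good* for $F$ if
$$F\{x:|G^\top x|\le1+\eta\}\ge\beta-\eta.$$
For $|x|\le1$, Chebyshev's inequality for $\chi_k^2$ gives $\mathrm{Prob}(|G^\top x|>1+\eta)\le1/(2k\eta^2)$. By Markov's inequality, $G$ fails to be good with probability at most $1/(2k\eta^3)$.

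Apply the $k$-dimensional estimate (4.12), built for radius $1+\eta$ and mass $\beta-\eta$, to the projected data. Call the result $\hat Z(G)$. Let $Z(G)$ be the point nearest to $\hat Z(G)$ in the Frobenius ball with center $\tilde XG$ and radius $r$. The final estimate is
$$\hat X=E_G[Z(G)G^\top].$$

Put $d_G=\|(\tilde X-X)G\|$. If $d_G\le r$, then $XG$ lies in that ball, so
$$\|Z(G)-XG\|\le\min\{2r,\|\hat Z(G)-XG\|\}.$$
If $d_G>r$, then $\|Z(G)-XG\|\le2d_G\le2d_G^2/r$. By (4.13) and (4.14),
$$\|\hat X-X\|^2\le E_G\min\{4r^2,\|\hat Z(G)-XG\|^2\}+12\|\tilde X-X\|^4/r^2.$$

Use this bound on the event $\|\tilde X-X\|\le r_0$, and Lemma 4.2 on its complement. For good $G$, apply Lemma 4.4 and Theorem 2.3(a). We obtain
$$\begin{aligned}\limsup_n\sup_{q,X,F}E\min\{T,\|\hat X-X\|^2\}\ \le\ & m(1+\eta)^2\,[K(\beta-\eta)+\eta]\\ &+\frac{64mT}{\beta^2r_0^2}+\frac{12r_0^4}{r^2}+\frac{2r^2}{k\eta^3}.\end{aligned}$$
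The supremum over $q$ is legitimate because Lemma 4.4 is uniform over all admissible laws in the fixed dimension $k$.

Choose $r_0$ large, then $r$ large, then $k$ large. The last three terms become arbitrarily small. Letting $\eta\to0$ proves Theorem 2.4(b). Part (c) follows from (b), Lemma 4.1 and Theorem 2.3(b).

## 5 Comparison with RSBN and Huber's Estimate

### 5.1 General Radial Scores

Let $q\ge2$, and suppose that $\mathcal V_q(w)\le1/J$, where $J=J(\beta)$. Extend $w$ to an odd function. Consider the noise $(\sqrt{1-s}\,Z,\sqrt s\,W)$, where $Z\sim f_0$ and $W$ is independent and uniform on the unit ball of $\mathbf R^{q-1}$.

By symmetry, the matrix $M$ in (2.3) is diagonal. The first coordinate and integration by parts give
$$J\,E\psi_1^2\le(E\,\partial_1\psi_1)^2=\frac{(E[\psi_1\psi_0(Z)])^2}{1-s}.$$
Letting $s\to0$, we get
$$E\psi_0(Z)^2\;Ew(Z)^2\le\big(E[w(Z)\psi_0(Z)]\big)^2.$$
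This is the case of equality in the Cauchy–Schwarz inequality. Hence $w$ is a multiple of the RSBN score, and we may take $w=\psi_0$.

Now consider a spherical noise with radius $R$, where $R=|Z|$ if $|Z|\le1$, and $R=L|Z|$ otherwise, with $L>1$. It satisfies Condition 2.1. Also $Ew(R)^2=Ew'(R)=J$, and $M=\mu\,\mathrm{Id}$ with
$$\mu=\frac{J+(q-1)E[w(R)/R]}q.$$
Strict convexity of the tangent function gives $w(r)/r<w'(r)$ on $(0,1)$. The contribution of $\{R>1\}$ to $E[w(R)/R]$ vanishes as $L\to\infty$. Thus $0<\mu<J$ for large $L$, and the variance $J/\mu^2$ exceeds $1/J$. This contradiction proves Theorem 2.5(a).

### 5.2 Convex Objective Functions

Huber's score has $|\psi|\le1$ and $M\succeq\beta\,\mathrm{Id}$. Its variance is therefore at most $1/\beta^2$.

For the lower bound, let $w$ be nondecreasing, normalized by $w(\infty)=1$. Let $g(s)\in[0,1]$ be the average of $|\psi|^2$ over $sB$. Differentiation gives
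$$w(s)^2=g(s)+s\,g'(s)/q.$$
Put $\eta=q^{-1/2}$. By the mean value theorem, some $s\in(1-\eta,1)$ has $g'(s)\le1/\eta$. For this $s$ we have $w(s)^2\le g(s)+\eta$.

Let the noise be uniform on $sB$ with probability $\beta$, and uniform on $LB$ otherwise. By the divergence theorem,
$$M=\big(\beta\,w(s)/s+\alpha\,w(L)/L\big)\,\mathrm{Id}.$$
As $L\to\infty$ we have $g(L)\to1$, so
$$\mathcal V_q(w)\ge\frac{s^2(\beta g(s)+\alpha)}{\beta^2(g(s)+\eta)}\ge\frac{(1-\eta)^2}{\beta^2(1+\eta/\alpha)}.$$
The last step uses $\beta g(s)+\alpha\ge\max\{g(s),\alpha\}$. The final bound does not depend on $w$ and tends to $1/\beta^2$.

The ratio of $1/\beta^2$ to $K(\beta)$ is $\min\{J(\beta)/\beta^2,1/\beta\}$, which exceeds one by Lemma 3.1. This proves Theorem 2.5(b). The ratio is largest at $\alpha_*$, where it equals $1/\beta_*\approx1.71$.

**Table 1.** Constants in units of $\delta^2$.

| | $\alpha\to0$ | $\alpha=\alpha_2$ | $\alpha=\alpha_*$ |
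|---|---|---|---|
| Scalar RSBN, $1/J(\beta)$ | $1/\pi^2$ | 1 | 1.71 |
| Minimax as $q\to\infty$, $K(\beta)$ | 1 | 1.42 | 1.71 |
| Best convex radial M-estimate as $q\to\infty$, $1/\beta^2$ | 1 | 2.03 | 2.92 |

## 6 Discussion

### 6.1 Spherical Noises

The classical minimax variance theory of multivariate location works with spherical or elliptical laws; see Huber (1981, Chapter 8), Collins (1982), and Collins and Wiens (1985). That restriction turns the problem into a radial one.

For stochastically bounded noises, the restriction changes even the order of the answer. A spherical density has $t=1/q$, so for $q\ge4$ Lemma 3.2 gives $V\le1/\beta$. Without the restriction, the worst value is $1/J(\beta)\sim1/\beta^2$ as $\beta\to0$.

### 6.2 Other Theoretical Results

For $q=1$, the density $f_0$ and its minimax variance property belong to the theory of Huber (1964). See also Sacks and Ylvisaker (1972), and the "approximately finite" class in Shevlyakov and Vilchevski (2002). We claim no novelty for that case.

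The order $1/\beta^2$ for scalar regression in growing dimension is due to d'Orsi, Novikov, and Steurer (2021). Their bounds hold up to constant factors.

For vectors, Başar (1977) minimized Fisher information under a covariance constraint. Farokhi and Sandberg (2019) studied support constraints, using $\operatorname{tr}I(f)$ as a tractable substitute for $\operatorname{tr}I(f)^{-1}$. Gupta, Lee, and Price (2023) bounded the error of location estimation by the trace of the inverse smoothed information, for a *known* noise law. To our knowledge, the inequality in Theorem 2.3, its two thresholds, and the resulting dimension-free minimax constant are new.

Sections 4.3 and 4.4 use familiar ideas: one-step estimation (Bickel, 1975), and adaptation through a smoothed score (Stone, 1975).

### 6.3 What Remains Open

For fixed $q\ge3$, our results show that the scalar constant is minimax when $\alpha\ge\alpha_*$, and is not when $\alpha<\alpha_2$. Between these levels it fails for all large $q$, but we have not found the first such $q$. We also have no closed form for $V_q(\beta)$ when it exceeds $1/J(\beta)$.

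The estimate in Section 4 relies on a compactness argument. It gives neither an explicit sample size nor a practical algorithm.

## 7 Conclusion

For symmetric stochastically bounded vector noises, a fixed number of regressors and vanishing leverages, the best dimension-free asymptotic risk per regressor is $\delta^2K(1-\alpha)$. The RSBN constant extends to every dimension exactly when $\alpha\ge\alpha_*$, and to the plane exactly when $\alpha\ge\alpha_2$. Even in these ranges, the radial RSBN estimate does not attain the constant, whereas estimates with a data-dependent score come arbitrarily close to it.

## A Details for the Numerical Constants

The proofs use only the following evaluations of (2.2) and (3.7).

1. At $\lambda=\arctan\sqrt2\approx0.955317$, we have $b_\lambda\approx0.85822$ and $J(b_\lambda)\approx2.09778$. Then $\sigma^2\approx14.2933$ and $\nu^2\approx3.2265$.

2. The equation $J(b_\lambda)=b_\lambda$ is equivalent to $4\lambda^3-\lambda-\sin\lambda\cos\lambda=0$. The left side is about $-0.0023$ at $\lambda=0.658$, and about $0.0017$ at $\lambda=0.659$. The corresponding values of $b_\lambda$ are about $0.5850$ and $0.5862$. Hence $0.584<\beta_*<0.587$.

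3. The equation $J(b_\lambda)=1$ is equivalent to $(4\lambda^2-1)\lambda\tan\lambda=1$. The left side is about $0.9925$ at $\lambda=0.766$, so the root is larger than $0.766$. At $\lambda=0.766$ we have $b_\lambda\approx0.7010$ and $\lambda\tan\lambda\approx0.7368$. Hence $\beta_2>0.7$, and the tangent at $\beta_2$ has $\nu=2\lambda^2\tan^2\lambda-\frac12>0.58$.
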